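# Regret from Every State in the Online Loop-free Stochastic Shortest-Path Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the online loop-free stochastic shortest-path problem with known transitions, $A\ge2$ actions, no unreachable states, and bandit feedback. All episodes start at one state, but the agent must compete with the best fixed policy from every state. Each state has its own budget of regret per episode, at most $1/(2A)$. For every transition kernel we identify the number of episodes $T$ from which the budgets can be met, up to a factor in the regret that is polynomial in the numbers of states and actions and logarithmic in $T$.

If the opponent sees the agent's current policy, regret $\tilde O(T^{1-\theta_l})$ in layer $l$, with all $\theta_l>0$, is attainable in all problems exactly when $2\theta_l+\sum_{i<l}\theta_i\le1$ for all $l$. The exponents $1/2,3/4,7/8,\dots$ in the analysis of Neu, György and Szepesvári (2010) are therefore Pareto optimal against such an opponent, among all algorithms. If the opponent is oblivious, the sum becomes a maximum and the sequence improves to $1/2,3/4,3/4,\dots$. In both cases, $\tilde O(\sqrt T)$ regret from every state is possible if and only if every policy reaches every state with positive probability.

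## 1 Introduction

Suppose that a network keeps a routing table for one destination while the quality of its links changes unpredictably. Nearly all traffic enters at one node, and this traffic is the only source of measurements. Still, the table should serve a packet injected anywhere. To learn about a remote node, the nodes before it must sometimes forward packets in the wrong direction, which makes their own entries worse. How good can all the entries be at once?

We ask this question in the online loop-free stochastic shortest-path (O-SSP) problem of Neu, György and Szepesvári (2010), abbreviated NGS below. Their algorithm runs a bandit learner at each state, and their analysis bounds the *local regret* of each learner. It therefore gives a guarantee from every state, although their final bounds are stated for the initial one. When all policies visit all states with probability at least $\alpha>0$, their Theorem 6 gives local regret of order $\sqrt{T/\alpha}$. Without this assumption, the proof of their Theorem 7 gives order $T^{1-2^{-l-1}}$ in layer $l$. Later work removed both the dependence on $\alpha$ and the slow rate for the initial state. We show how much of each is unavoidable when the other states keep their guarantees.

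We consider two opponents. An *oblivious* opponent, as in NGS, fixes the rewards in advance. An *informed* opponent sees the current policy, but not the path it will generate. When the policy is determined by past observations, as in NGS, any non-oblivious opponent that knows the algorithm is informed. The main results, all for known transitions, are as follows.

- For every kernel and every vector of per-episode budgets in $(0,1/(2A)]$, we prove upper and lower bounds that match up to a factor $\mathrm{poly}(|\mathcal X|,A)\log T$. This factor does not depend on the transition probabilities (Theorems 4 and 7).
- We find all layerwise exponents that are attainable in every problem (Theorem 8). Against informed opponents, none of the NGS exponents can be lowered without raising another. Against oblivious opponents, all those after the first can be replaced by $3/4$, and by nothing smaller while the first remains $1/2$.
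- Against informed opponents, the best regret bound common to all states is $\tilde\Theta(T^{(d+1)/(d+2)})$. Here $d$ counts the departures from a policy that may be needed to reach a state. Against oblivious opponents, $d$ is replaced by $\min\{d,1\}$. We have $d=0$ exactly when $\alpha>0$, and then the factor $\alpha^{-1/2}$ is asymptotically necessary for every kernel (Theorem 9).
- Deciding whether given state-dependent exponents are attainable is coNP-hard (Proposition 10). Nevertheless, our algorithm for informed opponents needs only one convex program per episode.

The lower bounds apply to every algorithm. They concern simultaneous guarantees, and do not limit an agent that cares only about the initial state.

Most earlier work is about such agents. Per-state learners go back to Even-Dar et al. (2009), who assumed full information. Zimin and Neu (2013) obtained $\tilde O(\sqrt{L|\mathcal X|AT})$ bandit regret for episodes of length $L$, with no reachability assumption. Luo et al. (2021) obtained $\sqrt T$ regret with per-state updates and bonuses; see also Li and Tsuchiya (2026). These bounds are for the initial state. Guarantees at all decision points are familiar in extensive-form games with full feedback (Zinkevich et al., 2007; Morrill et al., 2021), and Lattimore (2015) studied trade-offs between regrets to different arms of one bandit.

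The closest work is that of Hou (2024). He gives a distributed algorithm for deterministic trees, and his proof bounds the regret at every node by $O(T^{L/(L+1)})$. He also proves an $\Omega(T^{(L-1)/L})$ lower bound on the regret at the root for a restricted class of policies. Our results show that $L/(L+1)$ is the optimal worst-case exponent for regret from every state against informed opponents. Against oblivious opponents they reduce it to $2/3$ for every $L\ge2$.

## 2 Problem definition

The state space $\mathcal X$ has layers $\mathcal X_0=\{x_0\},\mathcal X_1,\dots,\mathcal X_L=\{x_L\}$, and $l_x$ is the layer of $x$. A known kernel $P$ moves the state from each layer to the next. Let $\mathcal S=\mathcal X\setminus\{x_L\}$ and $S=|\mathcal S|\ge L$. All state variables range over $\mathcal S$, and each state has $A\ge2$ actions.

For a policy $\pi$, let $\mu_\pi(x|y)$ be the probability that a path started at $y$ visits $x$, with $\mu_\pi(x|x)=1$. Put
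$$\mu_\pi(x)=\mu_\pi(x|x_0),\quad \alpha(x)=\min_\pi\mu_\pi(x),\quad \beta(x)=\max_\pi\mu_\pi(x),\quad \alpha=\min_x\alpha(x).$$
We assume $\beta(x)>0$ for all $x$, but allow $\alpha=0$. The smallest positive transition probability is denoted by $p$.

A deterministic policy $\tau$ is *sampled from* $\pi$ if the actions $\tau(x)\sim\pi(\cdot|x)$ are independent. Since no state recurs, following such a sample generates paths with the same law as following $\pi$.

The number of episodes $T$ is known. In episode $t$ the agent selects a policy $\pi_t$, and the opponent selects rewards $r_t(x,a)\in[0,1]$. Both may randomize. A path $u_t$ is then drawn from $x_0$ under $\pi_t$, and the agent observes the path and the rewards on it. An oblivious opponent selects all rewards before the first episode. An informed opponent may let $r_t$ depend on the past and on $\pi_t$.

Let $v_t^\pi$ and $q_t^\pi$ be the value and action-value functions of $\pi$ under $r_t$, and let $g_t^\pi(x,a)=q_t^\pi(x,a)-v_t^\pi(x)\in[-L,L]$. The *regret from $x$* and the *local regret at $x$* are
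$$\hat L_T(x)=\max_\pi\mathbb E\sum_{t=1}^T\big(v_t^\pi(x)-v_t^{\pi_t}(x)\big),\qquad \hat\ell_T(x)=\max_a\mathbb E\sum_{t=1}^Tg_t^{\pi_t}(x,a).$$
The usual regret is $\hat L_T(x_0)$. In the notation of NGS, $\hat\ell_T(x)=\max_a\mathbb E[\mathbf Q_T(x,a)-\mathbf V_T(x)]$. The two notions are linked by the standard identity behind their Lemma 1.

**Lemma 1** *For all policies $\pi,\sigma$ and all states $y$,*
$$v_t^\pi(y)-v_t^\sigma(y)=\sum_{x,a}\mu_\pi(x|y)\pi(a|x)g_t^\sigma(x,a).$$

**Proof:** The quantity $g_t^\sigma(x,a)$ is the mean of $r_t(x,a)+v_t^\sigma(x')-v_t^\sigma(x)$ over the next state $x'$. Sum along a path of $\pi$ from $y$, and the value terms telescope. ■

A *budget* is a vector $\epsilon\in(0,1/(2A)]^{\mathcal S}$, where $\epsilon_x$ is the regret per episode allowed from $x$. The *load* of $x$ under a policy $\sigma$ is
$$w_\sigma(x)=\sum_y\frac{\mu_\sigma(x|y)}{\epsilon_y}=\frac1{\epsilon_x}+\sum_{x',a'}P(x|x',a')\,\sigma(a'|x')\,w_\sigma(x').\tag{1}$$
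A mistake at $x$ is charged to all states whose paths pass through $x$. Roughly speaking, an agent that ought to follow $\sigma$ can afford to depart from it at $x$ with probability $1/w_\sigma(x)$.

Throughout, we write
$$C=LS^2A\ln(ST).$$

## 3 Two tools from sequential prediction

The first tool is the change-of-measure argument of Auer et al. (2002), with a signal that is present only in selected episodes. Opponents that withdraw a signal when the learner looks for it also appear in Auer and Chiang (2016).

A *null opponent for $z$* chooses the rewards as follows. In the layers before $l_z$ they are a fixed function of $\pi_t$. At $z$ they are independent fair coins. All other rewards equal $1/2$. We write $\mathbb E_0$ for expectation against it.

**Lemma 2** *Fix an agent, a null opponent for $z$, and a set $\mathcal Q$ of policies. Suppose that*
$$\mathbb E_0\sum_t\mathbb I\{\pi_t\in\mathcal Q\}\ge\frac{3T}4,\qquad \mathbb E_0\sum_t\mathbb I\{\pi_t\in\mathcal Q\}\,\mu_{\pi_t}(z)\le m.$$
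*Then some informed opponent makes both $\hat L_T(z)$ and $\hat\ell_T(z)$ at least $T/(40\sqrt{\max\{m,1\}})$. If the null rewards do not depend on $\pi_t$ and $\mathcal Q$ contains all policies, this opponent is oblivious and its reward functions are i.i.d.*

**Proof:** Take two actions $a_1,a_2$ and let $M_i=\sum_t\mathbb I\{\pi_t\in\mathcal Q\}(1-\pi_t(a_i|z))\in[0,T]$. The sum $M_1+M_2$ is at least the number of episodes with $\pi_t\in\mathcal Q$. Hence $\mathbb E_0M_i\ge3T/8$ for some $i$.

Let $\Delta=1/(5\sqrt{\max\{m,1\}})$. Modify the opponent by giving the coin $r_t(z,a_i)$ mean $1/2+\Delta$ whenever $\pi_t\in\mathcal Q$, and write $\mathbb E_1$ for the new expectation. Given the agent's history, its next observation has the same law under both opponents unless $\pi_t\in\mathcal Q$ and it is at $z$. By the chain rule, the relative entropy of the null law of its history with respect to the new law is at most
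$$-\frac m2\ln(1-4\Delta^2)\le3m\Delta^2<\frac18.$$
Pinsker's inequality bounds the total variation distance by $1/4$, so $\mathbb E_1M_i\ge T/8$. The rewards after layer $l_z$ are constant. Comparison with $a_i$ therefore shows that both regrets at $z$ are at least $\Delta\,\mathbb E_1M_i$. ■

The second tool is mirror descent with the logarithmic barrier (see Wei and Luo, 2018, and, for MDPs, Lee et al., 2020). Its Bregman divergence is $D(f,h)=\sum_i\big(f(i)/h(i)-1-\ln(f(i)/h(i))\big)$.

**Lemma 3** *Let $K\subset[1,W]^n$ be convex and compact, let $f_1$ maximize $\sum_i\ln f(i)$ over $K$, and let*
$$f_{t+1}=\arg\max_{f\in K}\big\{\eta\langle f,\hat g_t\rangle-D(f,f_t)\big\}.\tag{2}$$
*If all the numbers $\xi_t(i)=\eta f_t(i)\hat g_t(i)$ lie in $[-1/2,1/2]$, then for every $h\in K$,*
$$\eta\sum_t\langle h-f_t,\hat g_t\rangle\le n\ln W+\sum_{t,i}\xi_t(i)^2.$$

**Proof:** First-order optimality in (2) gives
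$$\eta\langle h-f_{t+1},\hat g_t\rangle\le D(h,f_t)-D(h,f_{t+1})-D(f_{t+1},f_t).$$
Maximizing over all positive vectors in place of $f_{t+1}$ gives
$$\eta\langle f_{t+1}-f_t,\hat g_t\rangle-D(f_{t+1},f_t)\le\sum_i\big(-\xi_t(i)-\ln(1-\xi_t(i))\big)\le\sum_i\xi_t(i)^2.$$
Add these inequalities and sum over $t$. Optimality of $f_1$ implies $\sum_i(h(i)/f_1(i)-1)\le0$, so $D(h,f_1)\le n\ln W$. ■

## 4 O-SSP with an informed opponent

Call a policy $\sigma$ *admissible* for the budget $\epsilon$ if $\sigma(a|x)w_\sigma(x)\ge1$ for all $x,a$. This resembles the trembles of Selten (1975), except that the size of the trembles depends on the policy. Every policy with $\sigma(a|x)\ge\epsilon_x$ for all $x,a$ is admissible. Define
$$\alpha^{\rm I}_\epsilon(z)=\min_{\sigma\text{ admissible}}\mu_\sigma(z),\qquad H^{\rm I}(\epsilon)=\max_z\frac1{\epsilon_z^2\,\alpha^{\rm I}_\epsilon(z)}.$$

**Theorem 4** *The following hold for every kernel, every budget $\epsilon$ and every $T$.*

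*(a) If $T<H^{\rm I}(\epsilon)$, then for every agent there are an informed opponent and a state $x$ with $\hat L_T(x)\ge\epsilon_xT/(66S)$.*

*(b) If $T\ge H^{\rm I}(\epsilon)$, then Algorithm 1 below has $\max\{\hat L_T(x),\hat\ell_T(x)\}\le6C\epsilon_xT$ for all states $x$ and all informed opponents.*

We begin with the lower bound. The opponent holds the agent near an admissible policy of its choice by rewarding the actions that the agent underplays. In the few episodes in which the agent strays, there is nothing to learn.

**Proposition 5** *Let $\sigma$ be admissible and let $z$ be a state. Suppose that an agent guarantees $\hat L_T(y)\le\epsilon_yT/(8S)$ against all informed opponents whenever $l_y<l_z$. Then some informed opponent makes both regrets at $z$ at least*
$$\frac1{66}\min\Big\{T,\sqrt{T/\mu_\sigma(z)}\Big\}.$$
*If $\sigma(a|x)\ge\epsilon_x$ for all $x,a$, the hypothesis may be placed on $\hat\ell_T(y)$ instead.*

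**Proof:** For $l_x<l_z$ let $b_t(x,a)=\mathbb I\{\pi_t(a|x)<\sigma(a|x)\}$ and $\delta_t(x)=\sum_a(\sigma(a|x)-\pi_t(a|x))^+$. Consider the null opponent for $z$ whose rewards in these layers are
$$r_t(x,a)=\frac12+\frac12\Big(b_t(x,a)-\sum_{a'}\pi_t(a'|x)b_t(x,a')\Big)\in[0,1].$$
Average over the coins at $z$. The mean reward of $\pi_t$ is then $1/2$ at every state, so its value function is constant on each layer. Consequently $\sum_a\sigma(a|x)g_t^{\pi_t}(x,a)$ has conditional mean $\delta_t(x)/2$ if $l_x<l_z$, and $0$ otherwise. Lemma 1 and the definition of local regret give, for $l_y<l_z$,
$$\hat L_T(y)\ge\frac12\mathbb E_0\sum_t\sum_{x:\,l_x<l_z}\mu_\sigma(x|y)\delta_t(x),\qquad \hat\ell_T(y)\ge\frac12\mathbb E_0\sum_t\delta_t(y).\tag{3}$$

Let $w=w_\sigma$ under the first hypothesis and $w(x)=1/\epsilon_x$ under the second. In both cases $\sigma(a|x)w(x)\ge1$. Put $\Psi_t=\sum_{x:\,l_x<l_z}w(x)\delta_t(x)$, which is a function of $\pi_t$. Dividing the relevant inequality of (3) by $\epsilon_y$ and summing over $y$ gives $\mathbb E_0\sum_t\Psi_t\le T/4$. Let $\mathcal Q$ be the set of policies for which $\Psi\le1$. By Markov's inequality, the first condition of Lemma 2 holds.

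For $l_x<l_z$ we have
$$\pi_t(a|x)\le\sigma(a|x)+\delta_t(x)\le\sigma(a|x)\big(1+w(x)\delta_t(x)\big).$$
Multiplying along each path to $z$ shows that $\mu_{\pi_t}(z)\le e^{\Psi_t}\mu_\sigma(z)$. Thus Lemma 2 applies with $m=eT\mu_\sigma(z)$, and $40\sqrt e<66$. ■

For the upper bound we modify the occupancy-measure method of Zimin and Neu (2013). Each state $x$ may inject up to $1/\epsilon_x$ units of flow, and the algorithm learns the injected amounts together with the policy. For $f$ indexed by state-action pairs, write $f(x)=\sum_af(x,a)$ and define
$$K_0=\Big\{f\ge0:\ f(x)\le\frac1{\epsilon_x}+\sum_{x',a'}P(x|x',a')f(x',a')\ \text{ for all }x\Big\},\qquad K=\{f\in K_0:f\ge\mathbf 1\}.$$
The use of unnormalized weights follows the reduction from approachability to regret minimization of Abernethy et al. (2011). The estimates need only the total reward of an episode, an observation due to Lancewicki and Mansour (2025).

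**Algorithm 1** Algorithm for informed opponents.

1. Set $\eta=1/(LST)$ and let $f_1$ maximize $\sum_{x,a}\ln f(x,a)$ over $K$.
2. For $t=1,\dots,T$:
   - (a) Set $\sigma_t(a|x)=f_t(x,a)/f_t(x)$.
   - (b) Play $\pi_t=\sigma_t$ and set $I_t(x)=\mathbb I\{x\in u_t\}$.
   - (c) Let $Y_t$ be the total reward on $u_t$, and let $\nu_t(x)$ be the probability of $I_t(x)=1$ given the earlier episodes. Set
   $$\hat g_t(x,a)=\frac{I_t(x)Y_t}{\nu_t(x)}\left(\frac{\mathbb I\{(x,a)\in u_t\}}{\sigma_t(a|x)}-1\right).$$
   - (d) Compute $f_{t+1}$ by (2).

Take any $f\in K$ and let $\sigma$ be its policy as in step (a). Induction over the layers, using (1), gives
$$f(x)\le w_\sigma(x).\tag{4}$$
Hence $\sigma(a|x)w_\sigma(x)\ge f(x,a)\ge1$, and every $\sigma_t$ is admissible.

We will change step (b) in the next section, so the following lemma isolates what it must provide.

**Lemma 6** *Assume $\epsilon_y^{-2}\le T$ for all $y$. Suppose that, given the earlier episodes and $r_t$, step (b) has the following properties for every $x$.*

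*(i) The event $I_t(x)=1$ has probability $\nu_t(x)$ and implies $x\in u_t$. Given this event and the path up to $x$, the rest of the path follows $\sigma_t$.*

*(ii) $ST\,\nu_t(x)\ge\sum_y\mu_{\sigma_t}(x|y)/\epsilon_y^2$.*

*Then for every state $y$, policy $\pi$ and action $a$, both $\mathbb E\sum_t(v_t^\pi(y)-v_t^{\sigma_t}(y))$ and $\mathbb E\sum_tg_t^{\sigma_t}(y,a)$ are at most $6C\epsilon_yT$.*

**Proof:** Condition on $I_t(x)=1$ and on the path up to $x$, and let $c$ be the reward collected before $x$. By (i), the mean of $\nu_t(x)\hat g_t(x,a)$ is $(c+q_t^{\sigma_t}(x,a))-(c+v_t^{\sigma_t}(x))$. Thus $\hat g_t$ is a conditionally unbiased estimate of $g_t^{\sigma_t}$. Moreover,
$$\xi_t(x,a)=\eta f_t(x,a)\hat g_t(x,a)=\eta I_t(x)Y_t\frac{f_t(x)}{\nu_t(x)}\big(\mathbb I\{(x,a)\in u_t\}-\sigma_t(a|x)\big).$$
This sums to zero over $a$, so $\langle f_t,\hat g_t\rangle=0$.

Combine (4) with (ii), using first $\epsilon_y\le1/4$ and then the Cauchy–Schwarz inequality:
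$$f_t(x)\le\frac{ST}4\nu_t(x),\qquad f_t(x)^2\le ST\,\nu_t(x)\sum_y\mu_{\sigma_t}(x|y).$$
The first bound and $Y_t\le L$ give $|\xi_t(x,a)|\le1/4$. Two probability vectors have squared Euclidean distance at most 2, and $\sum_{x,y}\mu_{\sigma_t}(x|y)\le SL$. The second bound therefore gives
$$\mathbb E\sum_{x,a}\xi_t(x,a)^2\le2\eta^2L^2\,\mathbb E\sum_x\frac{f_t(x)^2}{\nu_t(x)}\le2\eta^2L^3S^2T=\frac{2L}T.$$

By (4), $K\subset[1,ST]^{SA}$. Let $G=\mathbb E\sum_tg_t^{\sigma_t}$. Since $2L\le SA$ and $T\ge16$, Lemma 3 shows that every $h\in K$ satisfies
$$\langle h,G\rangle\le LST\big(SA\ln(ST)+2L\big)\le2CT.$$
If $k\in K_0$, then $\mathbf 1+k/2\in K$, because $A\le1/(2\epsilon_x)$. Also $\langle\mathbf 1,G\rangle\ge-SALT\ge-CT$. Hence $\langle k,G\rangle\le6CT$ for all $k\in K_0$.

For the first claim, take $k(x,a')=\mu_\pi(x|y)\pi(a'|x)/\epsilon_y$ and apply Lemma 1. For the second, let $k$ equal $1/\epsilon_y$ at $(y,a)$ and zero elsewhere. ■

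**Proof of Theorem 4:** (a) There are a state $z$ and an admissible $\sigma$ with $\sqrt{T/\mu_\sigma(z)}>\epsilon_zT$. Either the hypothesis of Proposition 5 fails at some $y$, or its conclusion gives $\hat L_T(z)\ge\epsilon_zT/66$. The claim follows in both cases.

(b) We have $\epsilon_y^{-2}\le H^{\rm I}(\epsilon)\le T$, and (i) is the Markov property. Admissibility gives $\mu_{\sigma_t}(y)\ge1/(T\epsilon_y^2)$. Therefore
$$\sum_y\frac{\mu_{\sigma_t}(x|y)}{\epsilon_y^2}\le T\sum_y\mu_{\sigma_t}(y)\mu_{\sigma_t}(x|y)=T(l_x+1)\nu_t(x),$$
which implies (ii). Apply Lemma 6. ■

## 5 O-SSP with an oblivious opponent

Against an oblivious opponent, the agent can explore at many states at once in a few secret episodes. Given a deterministic policy $\tau$, a *detour of $\tau$ towards $z$* is a random deterministic policy $\tau'$ that equals $\tau$ from layer $l_z$ on and satisfies
$$\mathbb P[\tau'(x)\ne\tau(x)]\le1/w_\tau(x)\quad\text{for all }x.$$
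The changes at different states may be arbitrarily correlated. Define
$$\alpha^{\rm O}_\epsilon(z)=\min_\tau\max_{\tau'}\mathbb E\,\mu_{\tau'}(z),\qquad H^{\rm O}(\epsilon)=\max_z\frac1{\epsilon_z^2\,\alpha^{\rm O}_\epsilon(z)}.$$
The maximization over detours involves only the layers before $l_z$. Hence the following algorithm is well defined when $T\ge H^{\rm O}(\epsilon)$. We make no claim about its running time.

**Algorithm 2** Algorithm for oblivious opponents. Run Algorithm 1 with step (b) replaced by these steps.

1. Sample $\tau_t$ from $\sigma_t$, and independently draw $Z_t$ uniformly from $\mathcal S$.
2. Play a detour $\pi_t$ of $\tau_t$ towards $Z_t$ that reaches $Z_t$ with probability at least $1/(T\epsilon_{Z_t}^2)$. Choose its changes by looking only at the layers of $\tau_t$ before $l_{Z_t}$.
3. Set $I_t(x)=\mathbb I\{Z_t\in u_t,\ x\in u_t,\ l_x\ge l_{Z_t}\}$.

**Theorem 7** *The following hold for every kernel, every budget $\epsilon$ and every $T$.*

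*(a) Suppose that an agent guarantees $\hat L_T(y)\le\epsilon_yT/S$ against all oblivious opponents whenever $l_y<l_z$. Then some i.i.d. reward sequence gives*
$$\hat L_T(z)\ge\frac1{40}\min\Big\{T,\sqrt{T/\alpha^{\rm O}_\epsilon(z)}\Big\}.$$
*In particular, if $T<H^{\rm O}(\epsilon)$, every agent has $\hat L_T(x)\ge\epsilon_xT/(40S)$ for some state $x$ and some oblivious opponent.*

*(b) If $T\ge H^{\rm O}(\epsilon)$, Algorithm 2 has $\hat L_T(x)\le7C\epsilon_xT$ for all states $x$ and all oblivious opponents.*

**Remark:** Part (b) uses only that $r_t$ is independent of the agent's fresh random choices, given the earlier episodes. It also covers opponents that see the past but not the current policy.

**Proof:** (a) Let $\tau$ attain the minimum in $\alpha^{\rm O}_\epsilon(z)$. Take the null opponent for $z$ with $r_t(x,a)=\mathbb I\{a=\tau(x)\}$ for $l_x<l_z$. The expected loss of $\pi_t$ relative to $\tau$ from $y$ is the expected number of departures from $\tau$ in these layers.

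For each $x$ with $l_x<l_z$, this number is at least $\mu_\tau(x|y)(1-\pi_t(\tau(x)|x))$. To see this, sample a policy from $\pi_t$ and run it and $\tau$ from $y$ with common transition outcomes. If the path of $\tau$ visits $x$ and the sample differs from $\tau$ there, the path of the sample departs at $x$ or earlier.

Put $\bar\delta(x)=T^{-1}\mathbb E_0\sum_t(1-\pi_t(\tau(x)|x))$. The hypothesis gives $\mu_\tau(x|y)\bar\delta(x)\le\epsilon_y/S$. Dividing by $\epsilon_y$ and summing over $y$ yields $w_\tau(x)\bar\delta(x)\le1$.

Now run the null experiment, draw $t$ uniformly, sample $\tau'$ from $\pi_t$ before layer $l_z$, and let $\tau'=\tau$ elsewhere. We have just shown that $\tau'$ is a detour. Hence $\mathbb E_0\sum_t\mu_{\pi_t}(z)\le T\alpha^{\rm O}_\epsilon(z)$, and Lemma 2 applies with $\mathcal Q$ the set of all policies. The last assertion follows as in Theorem 4(a).

(b) From layer $l_{Z_t}$ on, $\pi_t$ is a sample from $\sigma_t$ that is independent of its earlier layers. This gives (i) of Lemma 6. It also gives, conditionally on the earlier episodes,
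$$\nu_t(x)=\frac1S\sum_y\mathbb P[y\in u_t\mid Z_t=y]\,\mu_{\sigma_t}(x|y)\ge\frac1{ST}\sum_y\frac{\mu_{\sigma_t}(x|y)}{\epsilon_y^2},$$
which is (ii).

It remains to compare $\pi_t$ with $\sigma_t$. Obliviousness gives $\mathbb Ev_t^{\tau_t}(y)=\mathbb Ev_t^{\sigma_t}(y)$. Given $\tau_t$, coupled paths of $\tau_t$ and $\pi_t$ from $y$ differ with probability at most
$$\sum_x\mu_{\tau_t}(x|y)/w_{\tau_t}(x)\le S\epsilon_y.$$
The detours therefore add at most $LS\epsilon_yT\le C\epsilon_yT$ to the bound of Lemma 6. ■

## 6 Attainable rates

In this section the problem is fixed, $T\to\infty$, and implied constants may depend on the problem.

Our hard example is the *ladder*, a version of the tree used by Hou (2024). It has two actions, *go* and *quit*, and states $z_0=x_0,z_1,\dots,z_{L-1}$ and $y_1,\dots,y_{L-1}$, indexed by layer. At $z_l$, *go* leads to $z_{l+1}$ and *quit* leads to $y_{l+1}$. At $y_l$ both actions lead to $y_{l+1}$. Here $z_L=y_L=x_L$.

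**Theorem 8** *Let $\theta_0,\dots,\theta_{L-1}\in(0,1]$. Consider the condition that, for every $l$,*
$$2\theta_l+\sum_{i<l}\theta_i\le1\quad\text{(informed opponents)},\qquad 2\theta_l+\max_{i<l}\theta_i\le1\quad\text{(oblivious opponents)},$$
*where an empty maximum is zero. If the condition holds, then in every problem with episodes of length $L$ some agent keeps both regrets at every state $x$ within $O(T^{1-\theta_{l_x}}\log T)$. If it fails, then on the ladder no agent guarantees $\hat L_T(x)\le T^{1-\theta_{l_x}+o(1)}$ for all $x$, and no agent guarantees this for $\hat\ell_T$.*

**Remark:** The NGS exponents $\theta_l=2^{-l-1}$ satisfy every informed constraint with equality. So $\sqrt T$ regret in layer 0 forces exponent $3/4$ in layer 1, attaining both forces $7/8$ in layer 2, and so on. Algorithm 1 attains these exponents for the full regret from each state, including $O(\sqrt T\log T)$ from $x_0$. The sequence $\theta=(1/2,1/4,1/4,\dots)$ satisfies every oblivious constraint with equality.

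**Proof:** *Sufficiency, informed opponents.* Give layer $l$ the budget $\epsilon_l=(2/p)^{L/2}T^{-\theta_l}$, which is valid for large $T$. Let $\sigma$ be admissible and put $\rho_l=\min_{x\in\mathcal X_l}\mu_\sigma(x)/w_\sigma(x)$, so that $\rho_0=\epsilon_0$.

For $x\in\mathcal X_l$ with $l\ge1$, let $j(x)$ be the last sum in (1). Some transition enters $x$, so admissibility gives $j(x)\ge p$. Also $\mu_\sigma(x)\ge\rho_{l-1}j(x)$ and $w_\sigma(x)=j(x)+1/\epsilon_l$. Consequently
$$\mu_\sigma(x)\ge p\rho_{l-1},\qquad \rho_l\ge\rho_{l-1}\frac p{p+1/\epsilon_l}\ge\rho_{l-1}\frac{p\epsilon_l}2.$$
Thus $\alpha^{\rm I}_\epsilon(x)\ge\prod_{i<l}(p\epsilon_i/2)$, and $H^{\rm I}(\epsilon)\le T$. Apply Theorem 4(b).

*Sufficiency, oblivious opponents.* For $z\ne x_0$ let $\gamma_z=\min_{y:\,l_y<l_z}\epsilon_y/S$. With probability $\gamma_z$, replace the layers of $\tau$ before $l_z$ by those of a deterministic policy attaining $\beta(z)$. The loads in these layers are at most $1/\gamma_z$, so this is a detour, and
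$$\alpha^{\rm O}_\epsilon(z)\ge\gamma_z\beta(z).\tag{5}$$
With $\epsilon_l=(S/\min_z\beta(z))^{1/2}T^{-\theta_l}$, these detours meet the requirement of Algorithm 2, and Theorem 7(b) bounds $\hat L_T$. They change $\tau_t$ in layer $l_x$ or later with probability at most $\epsilon_x$. Hence $\hat\ell_T(x)$ exceeds the bound of Lemma 6 by at most $2L\epsilon_xT$.

*Necessity, informed opponents.* Fix $0<\zeta<\min_l\theta_l$. Let $\epsilon_x=T^{-\theta_{l_x}+\zeta}$ and $\sigma(\mathit{go}|x)=\epsilon_x$. For large $T$, either guarantee implies the corresponding hypothesis of Proposition 5. Since $\mu_\sigma(z_l)=\prod_{i<l}\epsilon_{z_i}$, we obtain
$$1-\theta_l\ge\min\Big\{1,\ \frac12+\frac12\sum_{i<l}(\theta_i-\zeta)\Big\}.$$
As $\theta_l>0$, the minimum must be the second term. Let $\zeta\to0$.

*Necessity, oblivious opponents.* Fix $i<l$. Take the null opponent for $z_l$ that pays 1 for *quit* and 0 for *go* at $z_i$, and pays $1/2$ elsewhere before layer $l$. Both regrets at $z_i$ equal $\mathbb E_0\sum_t\pi_t(\mathit{go}|z_i)$, which bounds the expected number of visits to $z_l$. Lemma 2, with all policies in $\mathcal Q$ and $m=T^{1-\theta_i+o(1)}$, gives $1-\theta_l\ge(1+\theta_i)/2$. For $l=0$ use $m=T$. ■

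Next we give all states the same budget. For a deterministic policy $\tau$, let $d(\tau,z)$ be the smallest number of actions differing from $\tau$ on a path from $x_0$ to $z$ whose transitions have positive probability. Let $d=\max_{\tau,z}d(\tau,z)$. Then $d\le L-1$, with equality on the ladder, and $d=0$ exactly when $\alpha>0$. Let $\mathcal R_T$ be the minimax value of $\max_x\hat L_T(x)$.

**Theorem 9** *For every kernel, against informed opponents,*
$$\mathcal R_T=\Omega\big(T^{\frac{d+1}{d+2}}\big)\quad\text{and}\quad\mathcal R_T=O\big(T^{\frac{d+1}{d+2}}\log T\big).$$
*Against oblivious opponents the same holds with $d$ replaced by $\min\{d,1\}$. If $\alpha>0$, then in both cases $\liminf_{T\to\infty}\mathcal R_T/\sqrt{T/\alpha}\ge1/40$.*

**Remark:** The last bound holds even when some policy reaches the rarest state with certainty. For guarantees from every state, the minimum visitation probability in Theorem 6 of NGS cannot be replaced by the maximum.

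**Proof:** Let all budgets equal $\epsilon$. An admissible policy gives every action probability at least $\epsilon/S$. Let $\tau$ select its most likely actions. Each $z$ is reached by a path with at most $d$ departures from $\tau$, so $\alpha^{\rm I}_\epsilon(z)\ge(p/A)^L(\epsilon/S)^d$.

Conversely, take $\tau$ and $z$ attaining $d$, and give probability $\epsilon$ to each action not chosen by $\tau$. This policy is admissible, and it makes $d$ or more departures with probability at most $(LA\epsilon)^d$. Hence $H^{\rm I}(\epsilon)=\Theta(\epsilon^{-d-2})$. Apply the two parts of Theorem 4 with suitable constant multiples of $T^{-1/(d+2)}$.

For oblivious opponents we have
$$\max\{\alpha(z),\epsilon\beta(z)/S\}\le\alpha^{\rm O}_\epsilon(z)\le\alpha(z)+L\epsilon.$$
The lower bound comes from the detour $\tau'=\tau$ and from (5). For the upper bound take $\tau$ attaining $\alpha(z)$. All loads are at least $1/\epsilon$, so a detour leaves the path of $\tau$ with probability at most $L\epsilon$. Hence $H^{\rm O}(\epsilon)=\Theta(\epsilon^{-\min\{d,1\}-2})$, and Theorem 7 gives the rates.

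Finally, suppose that $\alpha>0$ and that an agent guarantees regret at most $\sqrt{T/\alpha}$ from every state. Apply Theorem 7(a) with $\epsilon=S/\sqrt{\alpha T}$ and a state $z$ with $\alpha(z)=\alpha$. For large $T$ it gives regret at least $\frac1{40}\sqrt{T/(\alpha+L\epsilon)}$, and $\epsilon\to0$. ■

One might hope for equally simple formulas when the exponents vary within a layer. The next example shows that merging paths rule this out, unless P = NP.

**Proposition 10** *Given a problem with $L=5$ and $A=2$, and exponents $\theta_x\in\{1/10,1/4,2/5\}$, it is coNP-hard to decide whether some agent guarantees $\hat L_T(x)\le T^{1-\theta_x+o(1)}$ for all $x$. This holds for each type of opponent.*

**Proof:** Given a CNF formula, create literal states $[v]$ in layer 1 and $[\neg v]$ in layer 2 for each variable $v$. Create a state in layer 3 for each clause, and a state $z$ in layer 4. The actions are *go* and *quit*, and each transition below is uniform over the listed states.

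- At $x_0$, both actions lead to the states $[v]$ and the clauses.
- At $[v]$, *go* leads to $[\neg v]$ and the clauses containing the literal $v$.
- At $[\neg v]$, *go* leads to $z$ and the clauses containing $\neg v$.
- At a clause, *go* leads to $z$.

All other actions lead to $x_L$. Pad each transition that skips layers with its own intermediate states, at which the action has no effect. Assign exponent $1/4$ to the literal states, $2/5$ to $z$, and $1/10$ to the rest.

Suppose that the formula is satisfiable, and take $\epsilon_x=T^{-\theta_x+1/100}$. Let $\tau$ choose *go* exactly at the true literals of a satisfying assignment. Then $\mu_\tau(z)=0$, and every literal state and every clause has load $\Omega(T^{0.24})$. A detour can reach $z$ only by changing the action at one of them. Hence $H^{\rm O}(\epsilon)=\Omega(T^{0.78+0.24})$, which exceeds $T$ for large $T$. By Theorem 7(a), the exponents are unattainable even against oblivious opponents.

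Suppose that the formula is unsatisfiable. Take $\epsilon_x=T^{-\theta_x}$ and an admissible $\sigma$. Loads before layer 4 are $O(T^{1/4})$, so all actions there have probability $\Omega(T^{-1/4})$. Reaching a literal state requires at most one specific action, and reaching any other state requires at most two. Thus $1/(\epsilon_x^2\mu_\sigma(x))=O(T^{3/4})$ for $x\ne z$.

Call a literal *open* if *go* has probability at least $T^{-1/12}$ at its state. If both literals of some variable are open, then $\mu_\sigma(z)=\Omega(T^{-1/6})$. Otherwise the open literals are consistent, so some clause contains none of them. Every path from a literal state to this clause uses *go* at one of the clause's literals. Its load is therefore $O(T^{1/4-1/12}+T^{1/10})=O(T^{1/6})$. The clause is reached from $x_0$ with constant probability, so again $\mu_\sigma(z)=\Omega(T^{-1/6})$.

It follows that $H^{\rm I}(\epsilon)=O(T^{4/5+1/6})=o(T)$. By Theorem 4(b), the exponents are attainable even against informed opponents. ■

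## 7 Conclusions and future work

The per-state analysis of NGS promises more than low regret from the initial state, and we have determined the price of that promise. Their assumption $\alpha>0$ is necessary for $\sqrt T$ regret from every state, and the factor $\alpha^{-1/2}$ is necessary for every kernel. Their layerwise exponents are Pareto optimal against an opponent that sees the current policy. Against an oblivious opponent, correlated exploration improves them to $1/2,3/4,3/4,\dots$, which is again Pareto optimal.

Our upper and lower bounds differ by a factor $O(LS^3A\log(ST))$. We do not know the exact dependence on the size of the problem, or whether the logarithm is needed. Unknown transitions, high-probability guarantees and problems with loops remain open.
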